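# Limits of Nonlinearity Estimation from Ordered Observations in Hammerstein Systems with $k$-wise Independent Input

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A Hammerstein system is driven by a stationary input in which any $k$ samples are independent. The input density is bounded from zero, and the nonlinearity has $p$ bounded derivatives. We examine local algorithms of span $r$. These are linear in the outputs, and each coefficient is computed from a window of about $r$ neighboring ordered inputs and has an integral at most proportional to the length of the window. For fixed $k\ge4$, their least worst-case mean integrated square error is of exact order $n^{-2p/(2p+1)}+r^{-\lfloor k/2\rfloor}$. For $k\le3$, no algorithm of any kind has a worst-case error tending to zero. Moreover, for every $k$ and every system with memory and a nonconstant Lipschitz nonlinearity, a single ergodic input makes the usual spacing-weighted algorithm, with a compactly supported kernel, inconsistent.**

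## I. Introduction

The nonlinear part of a Hammerstein system can be recovered by sorting the observations with respect to the input and weighting each output with the adjacent spacing. Greblicki and Pawlak [1] combined this idea with Fourier series, and Greblicki [2] with the kernel estimates of Gasser and Müller [3] and Priestley and Chao [4]; see also [5]. For a characteristic having $p$ derivatives, the algorithms in [2] attain the optimal rate $n^{-2p/(2p+1)}$. They have no denominator, and irregularities of the input density do not affect the rate.

Since the exponent cannot be improved, we ask how far the assumption of a white input can be weakened. The key lemma in [2, Appendix B] conditions on four ordered observations only. This suggests that independence of every four samples, or of every $k$ samples for some fixed $k$, might suffice. Such independence is also a standard guarantee for pseudorandom signals.

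For memoryless regression, Linke *et al.* [6] have shown that spacing weights give consistent estimates under any dependence of the design, provided that it fills the interval densely. The effect of $k$-wise independence on order has been studied mainly in hashing. Indyk [7] and Pătraşcu and Thorup [8] have found the order of independence needed for the minimum of a sample to be nearly fair, and Chen *et al.* [9] have done so for several smallest values. Thorup [10] has shown that retaining many smallest values compensates for low independence. The related probability of an empty cell has been bounded by Peled *et al.* [11]. None of these works involves a disturbance generated by the design itself, which is the characteristic feature of the Hammerstein system.

Our main result is a lower bound for all local algorithms, defined in Section III. Those of [2] are local with span one. We show that a local algorithm of span $r$ cannot both adapt to an unknown density and ignore dependence of order higher than $k$: its worst-case error is at least of order $r^{-\lfloor k/2\rfloor}$. For $k\ge4$, a simple grouped algorithm attains the bound. We also show that four is the least order for which any algorithm is uniformly consistent. Finally, the consistency theorems of [2] become false when whiteness is replaced by $k$-wise independence, however large $k$ is.

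## II. Identification Problem

The system is described by

$$Y_t=\sum_{i=0}^{\infty}g_i\,m(U_{t-i})+Z_t,\qquad \sum_{i=0}^\infty|g_i|\le2. \tag{2.1}$$

Up to scaling, this covers every stable state space subsystem. The noise is i.i.d., independent of the input, and has zero mean and variance at most one. The input is stationary, takes values in $[-1,1]$, and is *$k$-wise independent*, i.e., samples taken at any $k$ different times are independent. Its density satisfies

$$f(u)\ge\delta,\qquad |u|\le1, \tag{2.2}$$

with fixed $0<\delta\le1/4$. For a fixed integer $p\ge1$,

$$|m^{(l)}(u)|\le1,\qquad l=0,1,\dots,p. \tag{2.3}$$

As in [2], $Y_t=\mu(U_t)+\xi_t+Z_t$, where

$$\mu(u)=g_0m(u)+Em(U_0)\sum_{i\ge1}g_i,\qquad \xi_t=\sum_{i\ge1}g_i\,[m(U_{t-i})-Em(U_0)].$$

We estimate $\mu$ from $(U_1,Y_1),\dots,(U_n,Y_n)$ on $D=[-1+\epsilon,1-\epsilon]$, with fixed $0<\epsilon\le1/2$. The worst-case mean integrated square error (MISE) of an estimate $\mu_n$ is

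$$R_k(\mu_n)=\sup E\int_D[\mu_n(u)-\mu(u)]^2du,$$

where the supremum is over all inputs, noises and systems described above. We write

$$j=\lfloor k/2\rfloor .$$

Positive constants $c,C$ may change from line to line and never depend on $n$ or $r$.

## III. Identification Algorithms

Let $U_{(1)}<\dots<U_{(n)}$ be the ordered inputs, and let $Y_{[i]}$ be paired with $U_{(i)}$. For $k\ge2$, ties have zero probability. Put $U_{(i)}=-1$ for $i\le0$ and $U_{(i)}=1$ for $i>n$. Let $K_h(u)=K(u/h)/h$, where

$$K\text{ is bounded},\qquad K(u)=0\text{ for }|u|>1,\qquad \int K(u)du=1. \tag{3.1}$$

The algorithms of [2] are

$$\hat\mu(u)=\sum_{i=1}^nY_{[i]}\int_{U_{(i-1)}}^{U_{(i)}}K_h(u-v)dv, \tag{3.2}$$

$$\tilde\mu(u)=\sum_{i=1}^nY_{[i]}\,(U_{(i)}-U_{(i-1)})\,K_h(u-U_{(i)}). \tag{3.3}$$

For an integer $r\ge1$ and $U_t=U_{(i)}$, define the window

$$W_t=[U_{(i-r)}-r/n,\ U_{(i+r)}+r/n].$$

A *local algorithm of span $r$* has the form

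$$\mu_n(u)=\sum_{t=1}^nY_t\,\Phi_n\big(u;\,U_t,\,\{U_1,\dots,U_n\}\cap W_t\big). \tag{3.4}$$

The Borel function $\Phi_n$ is restricted only by the following condition. If $w_t$ denotes the integral over $D$ of the coefficient of $Y_t$, then

$$|w_t|\le\Lambda|W_t|, \tag{3.5}$$

where $|W_t|$ is the length of the window and $\Lambda$ is a fixed number. Both (3.2) and (3.3) are local with $r=1$ and $\Lambda=\int|K|$, for every nonrandom bandwidth.

We shall also use the familiar device of grouping. Split $[-1,1]$ into $\lceil2n/r\rceil$ equal cells $I_q$. Let $\bar Y_q$ be the mean of the outputs whose inputs fall in $I_q$, and zero if the cell is empty. The algorithm

$$\bar\mu(u)=\sum_q\bar Y_q\int_{I_q}K_h(u-v)dv \tag{3.6}$$

is local with span $r$ and the same $\Lambda$.

## IV. Local Algorithms in Dynamic Systems

This section contains the construction behind the lower bound. An algorithm which adapts to the density must use weights behaving like $1/f$, which is not a polynomial in $f$. We show that insensitivity to dependence forces the mean weight to be nearly such a polynomial.

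Let $k\ge4$, let $\mu_n$ be local with span $r$, and put $R=R_k(\mu_n)$. Take a number $\lambda$ with $\max(32r,200)\le\lambda\le n/16$, and denote

$$\ell=\lambda/n,\qquad\eta=\lambda^{-1/2}.$$

For complex $z$, let $f_z(u)=(1+zu)/2$. For real $|x|\le1/2$, the density $f_x$ satisfies (2.2). We write $P_x,E_x$ for the i.i.d. input with this density. Under each $P_x$, the modulus $|U_t|$ is uniform on $[0,1]$.

Fix the following infinitely differentiable functions.

- The characteristic $m\ne0$ is even, satisfies (2.3), vanishes outside $B=\{3/4\le|u|\le1\}$, and has $\int m=0$. Thus $E_xm(U_t)=0$, and $\gamma=E_xm^2(U_t)>0$ does not depend on $x$.
- The function $\beta\ne0$ is odd, nonnegative for $u>0$, and vanishes outside $\{1/8\le|u|\le3/8\}$. It is so small that $\beta_x(u)=\beta(u)/(1+xu)$ satisfies (2.3) for all $|x|\le1/2$.
- The function $\rho(v,y)$ is a rotation invariant probability density on the plane, supported in the unit disc. We put $\rho_v(y)=\partial_y^{j-1}\rho(v,y)$, so that

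$$\int y^l\rho_v(y)dy=0,\qquad l=0,\dots,j-2. \tag{4.1}$$

Let $J_q=[q\ell,(q+1)\ell)$. For each $q$ such that $J_q$ meets $[1/8,3/8]$, define

$$H_q=\{u:|u|\in J_{q-1}\cup J_q\cup J_{q+1}\}\subset[-1/2,1/2],$$

$$a_q(u)=\beta_x(u)\,1\{|u|\in J_q\},\qquad b_q(u)=\frac{u}{1+xu}\,1\{u\in H_q\}.$$

Both functions are bounded by one. Since $a_qf_x$ and $b_qf_x$ are odd, $a_q(U_t)$ and $b_q(U_t)$ have zero $P_x$-mean given $|U_t|$.

Consider a block of $2n$ consecutive times, and let $M_q$ count its inputs in $H_q$. With $t$ running over the block and $\mathrm i=\sqrt{-1}$, define

$$\Pi_q^\pm(y)=\prod_t\big[1+\mathrm i\eta y\,b_q(U_t)\pm\mathrm i\eta\,m(U_{t-1})a_q(U_t)\big],$$

$$\psi_q=\kappa\,1\{M_q\le20\lambda\}\ \mathrm{Re}\left[\mathrm i^{\,j-1}\int\frac{\Pi_q^+(y)-\Pi_q^-(y)}{2\mathrm i}\,\rho_v(y)dy\right].$$

The use of imaginary factors to keep such products bounded goes back to Salem and Zygmund [12]. Here, for $M_q\le20\lambda$ and $|y|\le1$, we have $|\Pi_q^\pm(y)|\le(1+4\eta^2)^{10\lambda}\le e^{40}$. We can therefore select $\kappa>0$, depending on $j$ only, such that $|\psi_q|\le1$.

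By (4.1), $\psi_q$ is a linear combination of terms

$$1\{M_q\le20\lambda\}\prod_{t\in S}m(U_{t-1})a_q(U_t)\prod_{t\in S'}b_q(U_t), \tag{4.2}$$

where $S,S'$ are disjoint, $|S|$ is odd, and $|S'|\ge j-1$. Given all moduli, $\psi_q$ depends only on the signs of the inputs in $H_q$ and has zero $P_x$-mean.

We now define an input for each $|x|\le1/2$, $|v|\le1$ and $e\in\{0,1,2\}$. The moduli are i.i.d. uniform. Time is cut into blocks of length $2n$ at a uniformly random phase, and each block receives an independent fair sign $\theta$. Given all these, the signs of the inputs are drawn independently in different blocks, with density

$$\prod_{q\equiv e\ (\mathrm{mod}\ 3)}(1+\theta\psi_q) \tag{4.3}$$

with respect to their conditional law under $P_x$. This is a density because the sets $H_q$ involved are disjoint.

*Lemma 4.1:* Input (4.3) is stationary, $k$-wise independent, and has density $f_x$.

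*Proof:* Stationarity follows from the random phase. Let $F$ be a bounded function of at most $k$ inputs. Fix the phase, multiply (4.3) over the blocks containing these inputs, and average over the signs $\theta$. Every resulting term other than 1 contains at least two factors $\psi_q$. Expand them according to (4.2).

The sets $B$ and $H_q$, $q\equiv e$, are disjoint. Hence a product of terms (4.2) vanishes unless all its factors $m,a_q,b_q$ are evaluated at different times. There are at least $2(j+1)>k$ such factors, so one of them has an argument on which $F$ does not depend. Integrate this argument over $B$ or $H_q$, as appropriate. The counts $M_q$ stay fixed, and the integral is zero. Thus $EF=E_xF$. ■

Call the phase *good* if the times $0,\dots,n$ lie in one block. This has probability $1/2$. Define

$$w_t^\circ=w_t\,1\{W_t\subset[U_t-\ell,U_t+\ell]\}.$$

The truncated weight depends only on the inputs within distance $\ell$ of $U_t$, and $|w_t^\circ|\le2\Lambda\ell$.

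*Lemma 4.2:* Under $P_x$, and also for input (4.3) given a good phase,

$$E\sum_{t=1}^n|w_t-w_t^\circ|\le C\lambda e^{-\lambda/128}.$$

*Proof:* For $\nu=1,2,\dots$, let $F_\nu$ be the event that $W_t$ is not contained in $[U_t-\nu\ell,U_t+\nu\ell]$. On $F_\nu$, one of the two intervals of length $\nu\ell/2$ adjacent to $U_t$ lies in $[-1,1]$ and contains fewer than $r$ other inputs. Under $P_x$, given $U_t$, that count is binomial with mean at least $\nu\lambda/16\ge2r$. Chernoff's bound gives $P_x(F_\nu)\le2e^{-\nu\lambda/128}$.

Given the moduli, $F_\nu$ involves signs in at most $\nu+2$ of the sets $H_q$ in (4.3). The remaining factors integrate to one. For both inputs, therefore, $P(F_\nu)\le2^{\nu+3}e^{-\nu\lambda/128}$. Outside $F_{\nu+1}$, (3.5) gives $|w_t|\le2\Lambda(\nu+1)\ell$. Summation over $\nu$ and $t$ completes the proof. ■

Let $G=G_0+G_1+G_2$, where $G_e$ is the real polynomial

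$$G_e(z)=\sum_{q\equiv e}\sum_{t=1}^n\int m^2(u_{t-1})\frac{\beta(u_t)}2\,1\{|u_t|\in J_q\}\,w_t^\circ\,1\{M_q\le20\lambda\}\prod_{s\ne t}f_z(u_s)\,du_0\cdots du_{2n-1}. \tag{4.4}$$

Here $w_t^\circ$ is computed from $u_1,\dots,u_n$, and $M_q$ from all $2n$ variables. The next lemma is the key step.

*Lemma 4.3:* For real $|x_0|\le1/4$,

$$|G^{(j-1)}(x_0)|\le C\lambda^{j/2}\big(\sqrt R+\lambda e^{-\lambda/128}\big).$$

*Proof:* Apply input (4.3) to the noise-free system $Y_t=m(U_t)+m(U_{t-1})$. Condition on the event that the phase is good, and let $\theta$ belong to the block containing the sample. We have $\int_D\mu_n=\sum_tY_tw_t$ and $E\theta=0$. By Lemma 4.1 and the Schwarz inequality, $|E\,\theta\sum_tY_tw_t|\le2\sqrt R$. Lemma 4.2 then gives

$$\Big|E\,\theta\sum_tY_tw_t^\circ\Big|\le C\big(\sqrt R+\lambda e^{-\lambda/128}\big). \tag{4.5}$$

By (4.3), the expectation is the sum of $E_x[Y_tw_t^\circ\prod_{q\in Q}\psi_q]$ over $t$ and over sets $Q$ of odd size. We split each term into two parts.

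If $|U_t|\ge5/8$, then $Y_tw_t^\circ$ does not depend on the signs of inputs in $[-1/2,1/2]$. This part vanishes on integrating those signs.

If $|U_t|<5/8$, then $Y_t=m(U_{t-1})$, and $w_t^\circ$ is unchanged when an input moves within $B$. In expansion (4.2), any factor $m(U_{s-1})$ with $s\ne t$ therefore gives zero. Only $Q=\{q\}$ and $S=\{t\}$ remain. The corresponding part of $(\Pi_q^+-\Pi_q^-)/2\mathrm i$ is

$$\eta\,m(U_{t-1})a_q(U_t)\prod_{s\ne t}[1+\mathrm i\eta y\,b_q(U_s)].$$

On $H_q$ we have $f_x(1+\mathrm i\eta yb_q)=f_{x+\mathrm i\eta y}$. When $|U_t|\in J_q$, inputs outside $H_q$ enter the integrand only through their moduli. Their density $f_x$ can thus also be replaced by $f_{x+\mathrm i\eta y}$. Comparing with (4.4), we obtain

$$E\,\theta\sum_tY_tw_t^\circ=\kappa\eta\ \mathrm{Re}\left[\mathrm i^{\,j-1}\int G_e(x+\mathrm i\eta y)\rho_v(y)dy\right]. \tag{4.6}$$

The mean value property of analytic functions and integration by parts in $y$ yield

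$$\begin{aligned}G_e^{(j-1)}(x_0)&=\iint G_e^{(j-1)}(x_0+\eta v+\mathrm i\eta y)\rho(v,y)\,dy\,dv\\&=(\mathrm i/\eta)^{j-1}\iint G_e(x_0+\eta v+\mathrm i\eta y)\rho_v(y)\,dy\,dv.\end{aligned}$$

The left side is real. Take real parts and, for each $|v|\le1$, apply (4.5) and (4.6) with $x=x_0+\eta v$. Since $\eta^{-j}=\lambda^{j/2}$, summation over $e$ gives the assertion. ■

## V. Convergence of Algorithms

We first show that three-wise independence is insufficient for any method.

*Theorem 5.1:* There is $c>0$ such that $R_3(\mu_n)\ge c$ for every $n$ and every estimate $\mu_n$, local or not. This holds even if the input is known to be uniform and the noise is absent.

*Proof:* Let $\varphi\ne0$ be smooth, satisfy (2.3), and vanish outside $[0,1/4]$. For $a\in[-1/2,-1/4]$ and $b\in[0,1/4]$, consider the systems

$$Y_t=\varphi(U_t-a)\qquad\text{and}\qquad Y_t=\varphi(U_{t-1}-b). \tag{5.1}$$

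Their regressions are $\mu_a=\varphi(\cdot-a)$ and a constant $\mu^*$, respectively.

Let $X_t$ be i.i.d. Bernoulli variables for which the event $A_t=\{X_{t-1}=0,X_t=1\}$ has probability $1/8$. Two consecutive events $A_t$ cannot both occur. On $A_t$, put $U_{t-1}=b+V_t$ and $U_t=a+V_t$, with $V_t$ i.i.d. uniform on $[0,1/4]$. Draw all other inputs independently and uniformly from $[-1,1]\setminus([a,a+1/4]\cup[b,b+1/4])$.

The resulting law $Q_{ab}$ is stationary with uniform marginals, and sets of inputs at time distance at least three are independent. Under $Q_{ab}$, the systems (5.1) have identical outputs.

Let $Q_a$ be the average of $Q_{ab}$ over uniform $b$. Three times contain at most one complete pair $(b+V_t,a+V_t)$. After averaging, this pair has density at most 16. The other inputs have conditional densities at most 4. Thus all three-dimensional densities of $Q_a$ are bounded by 64.

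We remove the dependence by mixing, in the manner of Alon *et al.* [13]. Let $d_T$ be the density of the inputs at times $T$ relative to the uniform law, with $d_\emptyset=1$. For $|T|=2,3$, define the interaction

$$\pi_T=\sum_{T'\subset T}(-1)^{|T\setminus T'|}d_{T'}.$$

It is linear in the law and integrates to zero in each variable. A law with uniform marginals is three-wise independent exactly when all these interactions vanish.

For $Q_a$, we have $|\pi_T|\le L$, an absolute constant. If $T$ has diameter greater than four, one of its inputs is uniform and independent of the others, so $\pi_T=0$. Up to shifts, only ten sets remain, namely those with $0\in T\subset\{0,\dots,4\}$.

For each of them, cut time into blocks of length five at a random phase. Let $P_T$ make the blocks independent with density $1-\pi_T/L$. Its interaction is $-\pi_T/(5L)$ at shifts of $T$, and zero at all other sets of two or three times. Hence

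$$\frac{Q_a+5L\sum_TP_T}{1+50L}$$

is stationary, uniform and three-wise independent. We apply this input to the first system. For the second, we repeat the construction with the average over $a$. Averaging both errors, we obtain

$$2(1+50L)R_3(\mu_n)\ge E_{a,b}E_{Q_{ab}}\int_D\big[(\mu_n-\mu_a)^2+(\mu_n-\mu^*)^2\big]\ge\frac12E_a\int_D(\mu_a-\mu^*)^2.$$

The last quantity is a positive constant. ■

The second system in (5.1) has $g_0=0$, which the model allows. The next theorem concerns one fixed system and one fixed input.

*Theorem 5.2:* Let $m$ be Lipschitz and nonconstant. Let $g_i\ne0$ for some $i\ge1$. Let $K$ satisfy (3.1), let $h(n)\to0$, and let $\mu_n$ be either (3.2) or (3.3). Then, for every $k$, there is a stationary, ergodic, $k$-wise independent input with uniform density such that

$$\limsup_{n\to\infty}E\int_D[\mu_n(u)-\mu(u)]^2du>0.$$

*Proof:* We may assume $k\ge4$. Start from an i.i.d. uniform input $U^0$. Lemma B1 in Appendix B transforms $U^{l-1}$ into $U^l$, for which the MISE at sample size $n_l$ is at least $c$. It moves each input by at most $C/n_l$.

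For fixed $n_l$, the integrated square error is continuous under uniformly small changes of the input, except at ties. By dominated convergence, there is $\varepsilon_l>0$ such that changes not exceeding $\varepsilon_l$ leave the MISE above $c/2$. Select the sizes so that $\sum_{s>l}C/n_s\le\varepsilon_l$ and $n_{l+1}>2n_l$.

The inputs then converge uniformly. Their limit is stationary, uniform and $k$-wise independent, and its MISE is at least $c/2$ at every $n_l$. It is a shift-commuting function of an i.i.d. sequence and of independent phases with distinct prime periods. Hence it is ergodic. ■

## VI. Convergence Rate

*Theorem 6.1:* Let $k\ge4$. There are $c,c_0>0$ and $n_0$, depending only on $k,p,\Lambda$, such that, for $n\ge n_0$ and $r\le c_0\sqrt n$, every local algorithm of span $r$ satisfies

$$R_k(\mu_n)\ge c\,r^{-\lfloor k/2\rfloor}.$$

The bound holds even if the density is linear, the characteristic is infinitely differentiable, and the noise is absent.

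*Proof:* We use Section IV with $\lambda=\max(32r,\lambda_0)$, where $\lambda_0\ge200$ is a constant. For real $|x|\le1/2$, (4.4) reads

$$G(x)=\sum_{t=1}^nE_x\big[m^2(U_{t-1})\beta_x(U_t)w_t^\circ\,1\{M_{q(t)}\le20\lambda\}\big],$$

where $|U_t|\in J_{q(t)}$. We simplify this expression in three steps.

First, given $U_t$, the count $M_{q(t)}-1$ is binomial with mean at most $6\lambda$. By Chernoff's bound, removing the indicator costs at most $C\lambda e^{-\lambda}$.

Second, let $w_t'$ be $w_t^\circ$ computed with $U_{t-1}$ replaced by an independent copy. Then $E_x[(m^2(U_{t-1})-\gamma)\beta_x(U_t)w_t']=0$, while $P_x\{w_t'\ne w_t^\circ\}\le C\ell$. Replacing $m^2(U_{t-1})$ by $\gamma$ thus costs at most $Cn\ell^2=C\lambda^2/n$.

Third, Lemma 4.2 allows us to replace $w_t^\circ$ by $w_t$.

Now $\sum_t\beta_x(U_t)w_t$ is the value of $\int_D\mu_n$ for the memoryless system $Y_t=\beta_x(U_t)$. Its mean differs from $\Gamma(x)=\int\beta_x(u)du$ by at most $\sqrt{2R}$. Therefore

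$$|G(x)-\gamma\Gamma(x)|\le C\big(\sqrt R+\lambda e^{-\lambda/128}+\lambda^2/n\big). \tag{6.1}$$

We have $\Gamma(x)=\sum_l(-x)^l\int u^l\beta(u)du$, and all odd moments of $\beta$ are positive. Hence $\Gamma$ is not a polynomial. The uniform distance on $[-1/4,1/4]$ between $\gamma\Gamma$ and the polynomials of degree at most $j-2$ is a constant $c_1>0$. Approximating $G$ by its Taylor polynomial and using Lemma 4.3 and (6.1), we get

$$c_1\le C\lambda^{j/2}\big(\sqrt R+\lambda e^{-\lambda/128}\big)+C\lambda^2/n.$$

For $\lambda_0$ large, $c_0$ small and $n_0$ large, the terms not containing $R$ total at most $c_1/2$. Thus $R\ge c\lambda^{-j}\ge cr^{-j}$. ■

The grouped algorithm attains this bound.

*Theorem 6.2:* Let $k\ge4$. Let $K$ satisfy (3.1) and $\int u^lK(u)du=0$ for $1\le l<p$. Let $h=n^{-1/(2p+1)}\le\epsilon$ and $1\le r\le\sqrt n$. Then

$$R_k(\bar\mu)\le C\big(n^{-2p/(2p+1)}+r^{-\lfloor k/2\rfloor}\big).$$

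*Proof:* Fix $u\in D$ and put $\omega_q=\int_{I_q}K_h(u-v)dv$. Then

$$\sum_q|\omega_q|\le C,\qquad\sum_q\omega_q^2\le Cr/(nh). \tag{6.2}$$

Let $N_q$ count the inputs in $I_q$, and define

$$\nu_q=EN_q\ge cr,\qquad S_q=\frac{N_q}{\nu_q}-1,\qquad A_q=\frac1{\nu_q}\sum_{t=1}^n\xi_t\,1\{U_t\in I_q\}.$$

Moments of these variables are bounded in Lemma A2 in Appendix A. Split $\bar Y_q$ into the cell means of $\mu(U_t)$, $Z_t$ and $\xi_t$.

The first part of the estimate differs from $\mu(u)$ by the kernel bias $O(h^p)$, the grouping error $O(r/n)$, and the contribution of empty cells. Since $P\{N_q=0\}\le ES_q^{2j}$, its mean square error is at most $C(h^{2p}+1/n+r^{-j})$.

For the second part, $E[N_q^{-1};N_q>0]\le2/\nu_q+4ES_q^2\le C/r$. By (6.2), its mean square is at most $C/(nh)$.

It remains to examine $\sum_q\omega_q\bar\xi_q$, where the cell means $\bar\xi_q$ are bounded. Since $A_q=\bar\xi_q(1+S_q)$,

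$$\bar\xi_q=A_q\sum_{l=0}^{j-2}(-S_q)^l+\bar\xi_q(-S_q)^{j-1}.$$

By (A.2) and (6.2), the first term contributes at most $C/(nh)$. Considering $|S_q|\le1/2$ and $|S_q|>1/2$ separately, we bound the second by

$$C\min\big(|A_q||S_q|^{j-1},|S_q|\big)+C|S_q|^j.$$

By (A.1), the term $|S_q|^j$ contributes at most $Cr^{-j}$. Denote

$$V=\sum_q|\omega_q|\min\big(|A_q||S_q|^{j-1},|S_q|\big),\qquad X=\sum_q|\omega_q|S_q^2.$$

We have $EX\le C_1/r$ for some constant $C_1$. On the event $X\le2C_1/r$, the Schwarz inequality gives

$$V^2\le(2C_1/r)\sum_q|\omega_q|A_q^2S_q^{2j-4}.$$

By (A.2), the right side has mean at most $Cr^{-j}$. On the complementary event, $V^2\le CX\le Cr(X-EX)^2$, which has mean at most $C/(nh)$ by (A.3) and (6.2). Collecting the bounds and integrating over $D$ completes the proof. ■

Stone [14] has shown that, for $Y_t=m(U_t)+Z_t$ with i.i.d. uniform input and standard normal noise, every estimate has a worst-case MISE over (2.3) of at least $cn^{-2p/(2p+1)}$. For $r>c_0\sqrt n$, this term dominates $r^{-j}$. Moreover, an algorithm of a given span also has every larger span. Theorems 6.1 and 6.2 thus give our main result.

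*Corollary 6.1:* Let $k\ge4$, and let $\Lambda\ge\int|K|$ for a kernel as in Theorem 6.2. For all large $n$, uniformly in $r\ge1$,

$$\inf R_k(\mu_n)\asymp n^{-2p/(2p+1)}+r^{-\lfloor k/2\rfloor},$$

where the infimum is over local algorithms of span $r$.

Hence the rate of [2] can be retained if and only if the span is at least of order

$$n^{2p/[(2p+1)\lfloor k/2\rfloor]}.$$

For a twice differentiable characteristic, this is $n^{2/5}$ for $k=4,5$ and $n^{4/15}$ for $k=6,7$.

The second term in the corollary is caused by the dynamics. For $k\ge4$, the fourth moment of the count shows that an interval of length $s$ is empty with probability at most $C(ns)^{-2}$. Integration gives $E\sum_i(U_{(i)}-U_{(i-1)})^2\le C/n$ and $E(1-U_{(n)})\le C/n$. If $g_i=0$ for $i\ge1$, these bounds make the noise and discretization terms in the MISE of (3.2) of order $1/(nh)$ and $1/n$, respectively. For memoryless systems, span one therefore already gives the optimal rate.

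## VII. Final Remarks

Four-wise independence is exactly what uniformly consistent identification requires in our class, and it already gives the optimal rate. Weighting by single spacings requires more than $k$-wise independence for any fixed $k$. No other choice of kernel, nonrandom bandwidth or local weight satisfying (3.5) removes this defect, since only a growing span does.

The lower bound in Theorem 6.1 does not cover algorithms nonlinear in the outputs or bandwidths selected from the whole sample. Its constants depend on $k$, and its least favorable input depends on $n$. All our inputs are specially constructed, and we make no claim about particular pseudorandom generators.

## Appendix A. Moments of Grouped Observations

The first lemma is a version of [2, Lemma 4.1] for general weights.

*Lemma A1:* Let the input be i.i.d., and let $\alpha_t=\alpha(U_t,\{U_1,\dots,U_n\})$. Then

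$$E\Big(\sum_{t=1}^n\alpha_t\xi_t\Big)^2\le C\Big[E\Big(\sum_{t=1}^n\alpha_t^2\Big)^2\Big]^{1/2}.$$

*Proof:* Put $\zeta_t=m(U_t)-Em(U_t)$ and $\Sigma=\sum_{t=1}^n\zeta_t$. By Minkowski's inequality, it suffices to bound $E(\sum_t\alpha_t\zeta_{t-i})^2$ uniformly in $i\ge1$.

For $t\le i$, the variables $\zeta_{t-i}$ are centered and independent of each other and of the sample. This part of the sum has mean square at most $CE\sum\alpha_t^2$. In the square of the other part, pairs with $|s-t|\in\{0,i\}$ obey the same bound.

For the remaining pairs, the times $s,t,s-i,t-i$ are different. Given the unordered sample and $U_s,U_t$, the inputs $U_{s-i},U_{t-i}$ are drawn without replacement from the other $n-2$ values. The conditional mean of $\zeta_{s-i}\zeta_{t-i}$ is thus at most $C(\Sigma^2+n)/n^2$ in absolute value. Since $(\sum|\alpha_t|)^2\le n\sum\alpha_t^2$, these pairs contribute at most $CE[(1+\Sigma^2/n)\sum\alpha_t^2]$. The Schwarz inequality and $E\Sigma^4\le Cn^2$ complete the proof. ■

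*Lemma A2:* Let $k\ge4$. In the notation of the proof of Theorem 6.2, for any numbers $\omega_q$,

$$ES_q^{2l}\le Cr^{-l},\qquad 1\le l\le j, \tag{A.1}$$

$$E\Big(\sum_q\omega_qA_qS_q^l\Big)^2\le Cr^{-l-1}\sum_q\omega_q^2,\qquad 0\le l\le j-2, \tag{A.2}$$

$$\mathrm{var}\Big(\sum_q\omega_qS_q^2\Big)\le Cr^{-2}\sum_q\omega_q^2. \tag{A.3}$$

*Proof:* Each left side expands into expectations involving at most $2j\le k$ inputs. We may therefore assume that the input is i.i.d. Then $N_q$ is binomial, and $E|S_q|^s\le C\nu_q^{-s/2}$ for each fixed $s>0$. This gives (A.1).

For (A.2), apply Lemma A1 with $\alpha_t=\omega_qS_q^l/\nu_q$ when $U_t\in I_q$. Here

$$\sum_t\alpha_t^2=\sum_q\omega_q^2(1+S_q)S_q^{2l}/\nu_q,$$

whose $L_2$ norm is at most $Cr^{-l-1}\sum\omega_q^2$.

For (A.3), we use the Efron–Stein inequality [15, Theorem 3.1]: for a function $X$ of independent inputs, $\mathrm{var}\,X\le\sum_tE(X-X_t)^2$ whenever $X_t$ does not depend on $U_t$. Deleting an observation from $I_q$ changes $S_q^2$ by at most $2|S_q|/\nu_q+\nu_q^{-2}$. The variance is thus at most

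$$\sum_q\omega_q^2\,E\big[N_q(2|S_q|/\nu_q+\nu_q^{-2})^2\big]\le C\sum_q\omega_q^2\nu_q^{-2}.\qquad■$$

## Appendix B. Spacings and Parity

The next construction adapts the parity idea of Pătraşcu and Thorup [8]. We use it to pair large values of $\xi_t$ with long spacings.

*Lemma B1:* Let the assumptions of Theorem 5.2 hold, and let $k\ge4$. There are $c,C,n_0$ with the following property. For every stationary, uniform, $k$-wise independent input $U'$ and every $n\ge n_0$, there is another such input $U$ with $|U_t-U_t'|\le C/n$ and MISE at least $c$ at sample size $n$. It is a shift-commuting function of $U'$, an independent i.i.d. sequence, and an independent phase with a prime period in $[2n,4n]$.

*Proof:* Let $\lambda$ be a large constant and $\vartheta$ a small one. Split $[-1,1]$ into $H=\lceil n/\lambda\rceil$ equal cells. Take a prime period in $[2n,4n]$ with a uniform phase, and in each period mark a block of $n-\lfloor\vartheta H\rfloor$ consecutive times. Let $\xi_t'$ be generated by $U'$. Redraw every input independently and uniformly within its cell.

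Consider a block and a cell in $[-1/4,1/4]$ visited at least twice in that block. Let $s\ne t$ be visits with the largest and smallest $\xi'$, ties being broken by time order, and put $\Xi=\xi_s'-\xi_t'$. With fewer than two visits, put $\Xi=0$. Let $J$ be the open interval between the redrawn inputs at $s$ and $t$. Let $M$ count the block's inputs in $J$, and $N$ those in its right half.

We define two inputs, indexed by $\theta=\pm1$. If $M>k$, assign the right endpoint of $J$ to $s$ when $(-1)^N=\theta$, and to $t$ otherwise. The other time receives the left endpoint. If $M\le k$, change nothing.

Given $U'$ and the phase, different blocks and cells are independent. The density in each, relative to the redrawn inputs, is

$$1+\theta\,\mathrm{sign}(U_s-U_t)(-1)^N1\{M>k\}.$$

When $M>k$, any $k$ times omit an input inside $J$. Reflecting that input about the midpoint of $J$ changes the parity, so the second term integrates to zero. Both inputs are therefore $k$-wise independent and uniform. They are stationary by construction.

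With probability at least $c$, one block lies within $1,\dots,n$. No other block then meets the sample. Fix such a phase and a cell, and let $N_0$ be the number of the block's visits to the cell. For large $n$, $\lambda/2\le EN_0\le\lambda$.

We first verify that $E\Xi\ge c_1$, with $c_1>0$ independent of $\lambda$ and $\vartheta$. The sum of $(\xi_a'-\xi_b')^2$ over visits $a<b$ is at most $N_0^2\Xi^2$. Its mean involves four inputs at a time, and so equals the i.i.d. value. Let $i_0$ be the least $i\ge1$ with $g_i\ne0$. The input at time $b-i_0$ enters $\xi_b'$ but not $\xi_a'$. Each pair with $a\ne b-i_0$ thus contributes at least $H^{-2}g_{i_0}^2\,\mathrm{var}\,m(U_0)$. Consequently $EN_0^2\Xi^2\ge c\lambda^2$, while $EN_0^4\le C\lambda^4$. The claim follows from the Schwarz inequality and boundedness of $\Xi$.

Call the cell *regular* if $k+3\le N_0\le2\lambda$ and no sample time outside the block visits it. By the Chebyshev and Markov inequalities, this fails with probability at most $C/\lambda+\vartheta$. Fix $\lambda$ and $\vartheta$ so that $E[\Xi;\text{regular}]\ge c_1/2$.

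Let $T_\theta=\int_D\mu_n=\sum_tY_tw_t$. The two inputs have the same ordered values, and $\sum|w_t|\le C$. Moreover, $Y_t=\mu(U_t)+\xi_t'+Z_t+O(1/n)$. Hence

$$E(T_1-T_{-1})=\sum_{\text{cells}}E\big[\Xi\,1\{M>k\}(-1)^N(w^+-w^-)\big]+O(1/n),$$

where $w^+$ and $w^-$ are the weights of the right and left endpoints of $J$.

Condition on everything except the positions of the $M$ inputs within $J$. The weight $w^-$ is then fixed and contributes zero. For $h\le1/4$, $w^+$ equals the spacing to the left of the right endpoint. Let $d$ be the length this spacing would have without those $M$ inputs. Writing $w^+=\int_0^d1\{w^+>y\}dy$, we find that the conditional mean of $(-1)^Nw^+$ is

$$\int_0^d\min\big(y/|J|,\,1-y/|J|\big)^Mdy\ge0.$$

In a regular cell, $d=|J|$, and the integral equals $|J|2^{-M}/(M+1)$. In such a cell, given $U'$, there is probability at least $c$ that $|J|\ge1/H$ and $M=N_0-2>k$.

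Each cell in $[-1/4,1/4]$ therefore contributes at least $c/H$, and $E(T_1-T_{-1})\ge c$ for large $n$. Both $T_1$ and $T_{-1}$ estimate the same number $\int_D\mu$, so the sum of their mean square errors is at least $c$. After averaging over the phase, at least one of the two inputs has MISE at least $c$. ■
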